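# Minibatch and Local SGD: A Short Proof of Linear Speedup in Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatch and local stochastic gradient descent (SGD) shorten training by evaluating gradients in parallel. Lei, Sun and Liu proved that for nonnegative, convex and smooth losses the resulting linear speedup also holds for the population risk. Their proof rests on a bound for the $\ell_2$ on-average model stability, which has to account for repeated draws of the same example. We show that this bound is not needed. If all training examples are exchanged against one common test point, the generalization error is controlled by the mean of the $n$ resulting perturbations, and each draw enters this mean exactly once. This gives a short proof, from first principles, of a slightly stronger risk bound with explicit constants. The same argument covers local SGD.

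## 1. Introduction

A stochastic gradient method can use many processors in two standard ways. Minibatch SGD averages $b$ gradients before each update, while local SGD runs on $M$ machines and averages their models from time to time. In a suitable range of parameters, both methods divide the number of sequential steps by the number of processors [3, 4, 18, 20]. When examples are reused, these optimization results control only the training error.

Lei, Sun and Liu [9] extended the speedup to the test error. Their main result [9, Theorem 3 and Corollary 4] is an excess risk bound for minibatch SGD on convex and smooth losses, with no Lipschitz assumption. To prove it, they rewrite the algorithm with binomial multiplicities and bound its $\ell_2$ on-average model stability by an expectation-variance decomposition. A lemma of Lei and Ying [11] converts this into a generalization bound. The training error is then handled by two coupled telescoping sums and a case distinction.

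This paper gives a more direct route. Its contributions are as follows.

1. We prove the main result of [9] at full strength without $\ell_2$ model stability (Theorem 4 and Corollary 5). The key step is to average the perturbations over the examples *before* squaring them. No multiplicities, variance decomposition or cross terms between iterations appear, and one telescoping sum suffices for the training error.

2. We recover the convex risk bound for local SGD [9, Theorem 10] by the same argument. We also obtain a low-noise version with no bounded variance assumption, which [9] leaves for future work.

3. Although the risk bounds no longer need it, we give a short proof of the minibatch stability theorem [9, Theorem 2], with one constant halved.

Section 2 discusses earlier work, and Section 3 gives the setting and two elementary lemmas. Sections 4 and 5 state the results for minibatch and local SGD, Sections 6 and 7 prove them, and Section 8 concludes.

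## 2. Related Work

**Algorithmic stability.** Stability as a tool for generalization was developed in [2]. Hardt, Recht and Singer [7] applied it to SGD by coupling two runs and using the nonexpansiveness of gradient steps. Lei and Ying [11] removed their Lipschitz assumption by combining $\ell_2$ on-average model stability with the self-bounding property. Mean-square stability remains the usual route for smooth losses; see [9, 15] and the recent papers [10, 19, 21].

The ingredients of our proof have precedents. The replace-one identity with a single extra example is textbook material [16, Theorem 13.2]. Schliserman and Koren [15] and Nikolakakis, Karbasi and Kalogerias [14] use the fact that a sum over all examples counts each draw once, and derive generalization bounds from it for Lipschitz losses. These are the closest arguments to ours. The view of a batch step as an average of single-example steps also appears in [15]. Srebro, Sridharan and Tewari [17] bound the generalization error of regularized minimizers in terms of the population risk and then solve for that risk. What we add is that a common test point makes the counting argument work without a Lipschitz constant. We are not aware of an earlier use of this observation.

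**Minibatch SGD.** Linear speedup in optimization was shown in [3, 4]. Our training error estimate measures the gradient noise at the minimizer, a standard device [6, 12].

**Local SGD.** We follow the usual optimization analysis, which tracks the mean of the machines and their dispersion around it [8, 18, 20]. The estimate we need is proved in full.

## 3. Problem Setup

Let $S=(z_1,\dots,z_n)$ consist of independent examples with a common distribution. **Throughout, $w\mapsto f(w;z)$ is nonnegative, convex and $L$-smooth on $\mathbb R^d$ for every $z$**, where $L$-smooth means that the gradient is $L$-Lipschitz. The empirical and population risks are
$$F_S(w)=\frac1n\sum_{m=1}^n f(w;z_m),\qquad F(w)=\mathbb E_z f(w;z).$$
Let $w^*$ minimize $F$, with $F^*=F(w^*)<\infty$. The algorithms start at a fixed point $w_1$, and $D=\|w_1-w^*\|$. The risk bounds in [9] take $w_1=0$.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb E$ for expectation over all randomness, and $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The following facts are classical [7, 13, 17].

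**Lemma 1.** *Let $g$ be nonnegative, convex and $L$-smooth. For all $w,u$:*

*(a)* $\|\nabla g(w)\|^2\le 2Lg(w)$;

*(b)* $\langle\nabla g(w),w-u\rangle\ge g(w)-g(u)+\frac1{2L}\|\nabla g(w)-\nabla g(u)\|^2$;

*(c) the map $w\mapsto w-\eta\nabla g(w)$ is $1$-Lipschitz if $0\le\eta\le2/L$.*

*Proof.* Smoothness gives $0\le g(w-\nabla g(w)/L)\le g(w)-\|\nabla g(w)\|^2/(2L)$, which is (a). Part (b) is (a) applied to $u\mapsto g(u)-g(w)-\langle\nabla g(w),u-w\rangle$. Adding (b) to its copy with $w$ and $u$ exchanged gives $\langle\nabla g(w)-\nabla g(u),w-u\rangle\ge\|\nabla g(w)-\nabla g(u)\|^2/L$. Part (c) follows by expanding the square. ∎

In particular, $f(w;z)\le2f(w^*;z)+L\|w-w^*\|^2$. By (a) and induction, all iterates below are square integrable, and all expectations we use are finite.

**Definition 1 (Mean Perturbation).** Draw **one** further independent example $z'$, and let $S^m$ be $S$ with $z_m$ replaced by $z'$. Run an algorithm $A$ on $S,S^1,\dots,S^n$ with the same internal randomness, independent of the examples. Its mean perturbation is the random variable
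$$\delta=\frac1n\sum_{m=1}^n\|A(S)-A(S^m)\|.$$

Exchanging $z_m$ and $z'$ shows that
$$(A(S^m),z')\ \text{ has the same distribution as }\ (A(S),z_m).\tag{3.1}$$

**Lemma 2.** *For any algorithm $A$ with square integrable output,*
$$\mathbb E\big[F(A(S))-F_S(A(S))\big]\le\sqrt{2L\,\mathbb EF(A(S))}\;\|\delta\|_{L^2}.$$

*Proof.* By (3.1) and convexity, the left-hand side is
$$\frac1n\sum_{m=1}^n\mathbb E\big[f(A(S);z')-f(A(S^m);z')\big]\le\mathbb E\big[\|\nabla f(A(S);z')\|\,\delta\big].$$
Apply the Cauchy–Schwarz inequality and Lemma 1(a). ∎

The common test point makes the gradient in this proof the same for every $m$, so it factors out of the sum.

## 4. Generalization of Minibatch SGD

Let $1\le b\le n$. Let the indices $i_{t,j}$ be uniform on $\{1,\dots,n\}$, independent of each other and of the examples. Minibatch SGD is the iteration
$$w_{t+1}=w_t-\frac{\eta_t}{b}\sum_{j=1}^b\nabla f(w_t;z_{i_{t,j}}).\tag{4.1}$$
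Write $w_t^m$ for the iterates on $S^m$, and $\delta_t=\frac1n\sum_m\|w_t-w_t^m\|$. The following bound is proved in Section 6.1.

**Theorem 3 (Stability Bound for Minibatch SGD).** *If $0<\eta_k\le2/L$ for all $k$, then*
$$\|\delta_{t+1}\|_{L^2}\le\frac1n\sum_{k=1}^t\eta_k\sqrt{8L\,\mathbb EF_S(w_k)}.$$

Combining it with Lemma 2 leads to the main theorem, proved in Section 6.2.

**Theorem 4 (Risk Bound for Minibatch SGD).** *Let $\eta_t=\eta\in(0,1/(2L)]$ and $\bar w_R=\frac1R\sum_{t=1}^Rw_t$. Then*
$$\mathbb EF(\bar w_R)\le\Big(1+\frac{4\eta LR}{n}\Big)^2\Big(F^*+\frac{4\eta LF^*}{b}+\frac{D^2}{2\eta R}\Big).\tag{4.2}$$
*Consequently, for every $\gamma>0$,*
$$\mathbb EF(\bar w_R)-F^*\le\frac{4\eta LF^*}{b}+\frac{D^2}{2\eta R}+48L\Big(F^*+\frac{D^2}{\eta R}\Big)\Big(\frac1\gamma+(L+\gamma)\eta^2\frac{R^2}{n^2}\Big).\tag{4.3}$$

**Remark 1 (Comparison).** Theorem 3 of [9] is (4.3) with an unspecified universal constant and with the larger quantity $\frac R{nb}+\frac{R^2}{n^2}$ in place of $\frac{R^2}{n^2}$. The hypotheses are the same, except that we also allow $b=1$.

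We now recover [9, Corollary 4]. Its first case is the linear speedup: $n/b$ rounds give the rate $n^{-1/2}$.

**Corollary 5.** *Let $D>0$ and $\eta=\min\{Db/\sqrt{LnF^*},\,1/(2L)\}$.*

1. *If $F^*\ge4Lb^2D^2/n$ and $R\asymp n/b$, then $\mathbb EF(\bar w_R)-F^*\lesssim D\sqrt{LF^*/n}$.*
2. *If $F^*\le4Lb^2D^2/n$ and $R\asymp n$, then $\mathbb EF(\bar w_R)\lesssim F^*+LD^2/n$.*

The stability theorem [9, Theorem 2] has an $\ell_1$ part and an $\ell_2$ part. Both depend only on the distribution of each pair $(S,S^m)$, so sharing $z'$ does not change them. The $\ell_1$ part is Theorem 3 with $\mathbb E\delta_{t+1}$ on the left, and hence follows from it. The $\ell_2$ part is the next statement with $16L$ in place of $8L$. We prove it in Section 6.3 for completeness; **no other result here uses it**.

**Proposition 6 ($\ell_2$ Model Stability).** *If $0<\eta_k\le2/L$ for all $k$, then*
$$\frac1n\sum_{m=1}^n\mathbb E\|w_{t+1}-w^m_{t+1}\|^2\le\frac{8L}{nb}\sum_{k=1}^t\eta_k^2\,\mathbb EF_S(w_k)+\frac8{n^3}\sum_{m=1}^n\mathbb E\Big(\sum_{k=1}^t\eta_k\|\nabla f(w_k;z_m)\|\Big)^2.$$

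## 5. Generalization of Local SGD

Local SGD uses $M$ machines for $R$ rounds of $K$ steps each. Put $T=KR$. Machine $j$ starts at $x_{1,j}=w_1$, and at time $t$ it computes
$$x_{t,j}-\eta\nabla f(x_{t,j};z_{i_{t,j}}),$$
with independent uniform indices as before. This point becomes $x_{t+1,j}$ unless $K$ divides $t$, in which case every machine receives the average of the $M$ points. The output is $\bar x=\frac1{MT}\sum_{t=1}^T\sum_{j=1}^Mx_{t,j}$. Define
$$s_t=\frac1M\sum_{j=1}^M\mathbb E\|\nabla f(x_{t,j};z_{i_{t,j}})-\nabla F_S(x_{t,j})\|^2,\qquad Q=F^*+2\eta LF^*\Big(\frac1M+\frac1n\Big)+\frac{D^2}{2\eta T}.$$
The next two results are proved in Section 7.

**Theorem 7 (Risk Bounds for Local SGD).** *Let $0<\eta\le1/(2L)$.*

*(a) If $s_t\le\sigma^2$ for all $t$, then $\mathbb EF(\bar x)\le(1+4\eta LT/n)^2\big(Q+(K-1)L\eta^2\sigma^2\big)$.*

*(b) If $\kappa:=2(K-1)\eta^2L^2<1$, then $\mathbb EF(\bar x)\le(1+4\eta LT/n)^2\,Q/(1-\kappa)$.*

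**Corollary 8.** *Let $D>0$ and $T\asymp n/M$.*

1. *Suppose $s_t\le\sigma^2$ for all $t$, $\eta\asymp D\sqrt n/(T\sqrt L)$, $\eta\le1/(2L)$ and $(K-1)\eta^2\lesssim D/\sqrt{nL}$. Then $\mathbb EF(\bar x)-F^*\lesssim(1+F^*+\sigma^2)D\sqrt{L/n}$.*
2. *Suppose $F^*\ge4LK^2M^4D^2/n$ and $\eta=DM/\sqrt{LnF^*}$. Then $\mathbb EF(\bar x)-F^*\lesssim D\sqrt{LF^*/n}$.*

**Remark 2 (Comparison).** Part 1 recovers [9, Theorem 10]. The proof there treats $\sigma$ as a constant and assumes that the expected training errors of all iterates are $O(1)$. That assumption implies $F^*\le\mathbb EF_S(w_1)=O(1)$, which is all that Part 1 needs from it. Part 2 requires neither assumption.

## 6. Proofs on Minibatch SGD

### 6.1. Proof of Theorem 3

Let $c_{t,m}=\|\nabla f(w_t;z_m)-\nabla f(w_t^m;z')\|$. The update (4.1) is the average over $j$ of the single-example steps $w_t-\eta_t\nabla f(w_t;z_{i_{t,j}})$. Compare the $j$-th step on $S$ with the same step on $S^m$. If $m\ne i_{t,j}$, it does not increase the distance, by Lemma 1(c). For the one value $m=i_{t,j}$, it increases the distance by at most $\eta_tc_{t,m}$. Averaging over $j$ and $m$ gives
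$$\delta_{t+1}\le\delta_t+\frac{\eta_t}{nb}\sum_{j=1}^bc_{t,i_{t,j}}.\tag{6.1}$$
The index $i_{t,j}$ is independent of $(c_{t,m})_m$. Hence (3.1) and Lemma 1(a) give
$$\mathbb Ec_{t,i_{t,j}}^2=\frac1n\sum_{m=1}^n\mathbb Ec_{t,m}^2\le\frac4n\sum_{m=1}^n\mathbb E\|\nabla f(w_t;z_m)\|^2\le8L\,\mathbb EF_S(w_t).\tag{6.2}$$
Take $L^2$ norms in (6.1) and sum, starting from $\delta_1=0$. ∎

**Remark 3 (Source of the simplification).** The mean of the *squared* distances depends on how often two draws hit the same example. This is what the binomial variables and the expectation-variance decomposition in [9] control. In (6.1) such coincidences play no role, and Lemma 2 asks for nothing more than (6.1) provides.

### 6.2. Proof of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Put
$$P=\mathbb EF(\bar w_R),\qquad B=\frac1R\sum_{t=1}^R\mathbb EF_S(w_t),\qquad\theta=\frac{\eta LR}n.$$

*Test error.* The mean perturbation of $\bar w_R$ is at most $\frac1R\sum_t\delta_t$. By Theorem 3 and concavity of the square root, its $L^2$ norm is at most $\frac{\eta R}n\sqrt{8LB}$. Convexity gives $\mathbb EF_S(\bar w_R)\le B$, so Lemma 2 yields $P\le B+4\theta\sqrt{PB}$. Thus either $P\le B$ or $P\le(1+4\theta)\sqrt{PB}$. In both cases
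$$P\le(1+4\theta)^2B.\tag{6.3}$$

*Training error.* Let $\phi_t=\frac1b\sum_jf(\cdot\,;z_{i_{t,j}})$ and $e_t=\|\nabla\phi_t(w_t)-\nabla\phi_t(w^*)\|$. Expand the square, and use Lemma 1(b) together with $\|\nabla\phi_t(w_t)\|^2\le2e_t^2+2\|\nabla\phi_t(w^*)\|^2$:
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\eta\big(\phi_t(w_t)-\phi_t(w^*)\big)+2\eta^2\|\nabla\phi_t(w^*)\|^2-\Big(\frac\eta L-2\eta^2\Big)e_t^2.\tag{6.4}$$
The last term can be dropped because $\eta\le1/(2L)$.

The vectors $\nabla f(w^*;z_m)$ are independent with mean $\nabla F(w^*)=0$. So only pairs $(j,j')$ with $i_{t,j}=i_{t,j'}$ contribute to $\mathbb E\|\nabla\phi_t(w^*)\|^2$, and
$$\mathbb E\|\nabla\phi_t(w^*)\|^2=\frac{b+b(b-1)/n}{b^2}\,\mathbb E\|\nabla f(w^*;z_1)\|^2\le2LF^*\Big(\frac1b+\frac1n\Big).\tag{6.5}$$
Also $\mathbb E\phi_t(w_t)=\mathbb EF_S(w_t)$ and $\mathbb E\phi_t(w^*)=F^*$. Taking expectations in (6.4), summing over $t\le R$ and using $b\le n$, we get
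$$B\le F^*+\frac{4\eta LF^*}b+\frac{D^2}{2\eta R}.\tag{6.6}$$
Together with (6.3), this proves (4.2).

For (4.3), write (6.3) as $P-F^*\le(B-F^*)+(8\theta+16\theta^2)B$. Inequality (6.6) bounds $B-F^*$ and gives $B\le3(F^*+D^2/(\eta R))$. Finally, $2\theta\le L/\gamma+\gamma\theta^2/L$ gives
$$8\theta+16\theta^2\le16L\Big(\frac1\gamma+(L+\gamma)\frac{\eta^2R^2}{n^2}\Big).$$
This completes the proof. ∎

*Proof of Corollary 5.* In the first case, let $\varepsilon=D\sqrt{L/(nF^*)}\le1/(2b)$. Then $\eta L/b=\varepsilon$, $\theta\asymp\varepsilon$ and $D^2/(\eta R)\asymp\varepsilon F^*$. Hence (4.2) gives $P\le(1+O(\varepsilon))F^*$, as claimed. In the second case, $\eta=1/(2L)$ and $\theta\asymp1$, so (4.2) gives $P\lesssim F^*+LD^2/n$. ∎

### 6.3. Proof of Proposition 6

We use the deletion coupling of [15], the argument behind Garsia's inequality for increasing processes [5], and the variance comparison familiar from the Efron–Stein inequality [1].

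Fix $m$, and let $u_k$ be the iterates obtained with the same indices when $f(\cdot\,;z_m)$ is replaced by zero. Order the draws $s=(k,j)$, $k\le t$, lexicographically, and put $h_s=\frac{\eta_k}b\|\nabla f(w_k;z_m)\|$. Comparing single-example steps as in Section 6.1 gives
$$\|w_{t+1}-u_{t+1}\|\le X:=\sum_sh_s\mathbf 1[i_s=m].$$
Let $X_s\le X$ be the part of this sum strictly before $s$, and let $Y=\frac1n\sum_sh_s$. Since $i_s$ is independent of $(h_s,X_s)$,
$$\mathbb EX^2=\sum_s\mathbb E\big[(h_s^2+2h_sX_s)\mathbf 1[i_s=m]\big]\le\frac1n\sum_s\mathbb Eh_s^2+2\,\mathbb E[XY].$$
Using $2XY\le X^2/2+2Y^2$, we obtain $\mathbb EX^2\le\frac2n\sum_s\mathbb Eh_s^2+4\,\mathbb EY^2$.

Given the indices and $(z_i)_{i\ne m}$, the point $u_{t+1}$ is fixed, while $w_{t+1}$ and $w^m_{t+1}$ are independent and identically distributed. Their mean squared distance is then twice their variance, so
$$\mathbb E\|w_{t+1}-w_{t+1}^m\|^2\le2\,\mathbb E\|w_{t+1}-u_{t+1}\|^2\le\frac4{nb}\sum_{k=1}^t\eta_k^2\,\mathbb E\|\nabla f(w_k;z_m)\|^2+8\,\mathbb EY^2.$$
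Here $Y=\frac1n\sum_k\eta_k\|\nabla f(w_k;z_m)\|$. Average over $m$ and apply Lemma 1(a) to the first term. ∎

## 7. Proofs on Local SGD

### 7.1. Proof of Theorem 7

Let $B=\frac1{MT}\sum_{t,j}\mathbb EF_S(x_{t,j})$.

*Test error.* Let $x^m_{t,j}$ be the iterates on $S^m$, and put $\delta_t=\frac1{nM}\sum_{m,j}\|x_{t,j}-x_{t,j}^m\|$. Averaging the machines does not increase this quantity. Hence (6.1) and (6.2) hold with $b=M$ and with $x_{t,j},x^m_{t,j}$ in place of $w_t,w_t^m$ in the $j$-th term. Therefore $\|\delta_t\|_{L^2}\le\frac{\eta T}n\sqrt{8LB}$ for $t\le T$. Exactly as for (6.3), Lemma 2 gives
$$\mathbb EF(\bar x)\le(1+4\eta LT/n)^2B.\tag{7.1}$$

*Training error.* Let $v_t=\frac1M\sum_jx_{t,j}$ and $V_t=\frac1M\sum_j\mathbb E\|x_{t,j}-v_t\|^2$. Write $f_j=f(\cdot\,;z_{i_{t,j}})$, so that $v_{t+1}=v_t-\frac\eta M\sum_j\nabla f_j(x_{t,j})$. By convexity of the squared norm,
$$\Big\|\frac1M\sum_j\nabla f_j(x_{t,j})\Big\|^2\le\frac2M\sum_j\|\nabla f_j(x_{t,j})-\nabla f_j(w^*)\|^2+2\Big\|\frac1M\sum_j\nabla f_j(w^*)\Big\|^2.$$
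Expand $\|v_{t+1}-w^*\|^2$ and apply Lemma 1(b) to each $f_j$ at the pair $(x_{t,j},w^*)$. The gradient differences drop out as in (6.4), leaving
$$\begin{aligned}\|v_{t+1}-w^*\|^2\le{}&\|v_t-w^*\|^2-\frac{2\eta}M\sum_j\big(f_j(x_{t,j})-f_j(w^*)\big)\\&+2\eta^2\Big\|\frac1M\sum_j\nabla f_j(w^*)\Big\|^2+\frac{2\eta}M\sum_j\langle\nabla f_j(x_{t,j}),x_{t,j}-v_t\rangle.\end{aligned}$$
Since $\sum_j(x_{t,j}-v_t)=0$, the last term has expectation
$$\frac{2\eta}M\sum_j\mathbb E\langle\nabla F_S(x_{t,j})-\nabla F_S(v_t),x_{t,j}-v_t\rangle\le2\eta LV_t.$$
Taking expectations, summing over $t$ and using (6.5) with $b=M$ gives $B\le Q+\frac LT\sum_tV_t$.

*Dispersion.* We have $V_t=0$ at the start of each round. Within a round,
$$V_{t+1}\le\frac1M\sum_j\mathbb E\big\|x_{t+1,j}-\big(v_t-\eta\nabla F_S(v_t)\big)\big\|^2\le V_t+\eta^2s_t.$$
The first inequality holds because the mean minimizes the average squared distance. The second uses Lemma 1(c) for $F_S$ and the fact that the gradient noise is centered given $S$ and the earlier draws. Hence $\sum_tV_t\le(K-1)\eta^2\sum_ts_t$, and
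$$B\le Q+(K-1)L\eta^2\cdot\frac1T\sum_{t=1}^Ts_t.$$
With (7.1), this proves (a). Lemma 1(a) gives $\frac1T\sum_ts_t\le2LB$, so $B\le Q+\kappa B$, which proves (b). ∎

### 7.2. Proof of Corollary 8

For Part 1, let $\varepsilon=D\sqrt{L/n}$. Each of $\eta LT/n$, $\eta L/M$ and $D^2/(\eta T)$ is of order $\varepsilon$, while $\eta L/n$ and $(K-1)L\eta^2$ are $O(\varepsilon)$. Moreover $\varepsilon\asymp\eta L/M\le1/2$. Theorem 7(a) gives the claim.

For Part 2, let $\varepsilon=D\sqrt{L/(nF^*)}$, so that $2KM^2\varepsilon\le1$. Then $\eta L=M\varepsilon\le1/2$ and $\kappa\le\varepsilon\le1/2$. Also $\eta LT/n\asymp\varepsilon$ and $Q\le(1+O(\varepsilon))F^*$. Theorem 7(b) gives $\mathbb EF(\bar x)\le(1+O(\varepsilon))F^*$. ∎

## 8. Conclusion

For nonnegative, convex and smooth losses, the linear speedup of minibatch and local SGD in generalization follows from the first-order perturbation recursion already used for Lipschitz losses. A common test point and one application of Cauchy–Schwarz take the place of the Lipschitz constant, so no $\ell_2$ model stability estimate is required.

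We have not treated the strongly convex and nonconvex results of [9], and its $\ell_2$ stability bound for local SGD is bypassed rather than reproved. It would be interesting to see whether Lemma 2 also shortens the analyses of momentum and bootstrap methods [10, 21].
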